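# ON LIMITS OF SMOOTH FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise limits of smooth functionals on a local Sobolev space are studied over an analytic (for instance, Borel) class of densities in that space. All such limits can be estimated consistently if and only if the density has shrinking asymptotic confidence balls. Both properties are equivalent to a piecewise continuity condition, under which a kernel plug-in estimator with random truncation is strongly consistent. When the derivatives are bounded, nonrandom truncation suffices exactly for the classes contained in a σ-compact set. A principal value integral that has no consistent estimator is constructed.

2020 *Mathematics Subject Classification.* 62G07, 62G15, 62G20, 54H05.

*Key words and phrases.* Plug-in estimator, unbounded functional, consistency, confidence set, Jayne–Rogers theorem.

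## 1. Introduction

Plug-in estimation of differentiable functionals of a density is well developed (see [1, 2]). In [3], E. Nadaraya and G. Sokhadze introduced a much wider class. Their functional $\mathfrak M$ is only a pointwise limit of smooth functionals $\mathfrak M_k$. These act on Sobolev spaces of order $m$ over expanding intervals, and their derivatives may grow with $k$. Theorem 2 of [3] asserts that the truncated kernel plug-in estimator is strongly consistent for positive densities with $m$ bounded continuous derivatives.

For one functional or one pair of hypotheses, consistency criteria were given by L. Le Cam and L. Schwartz [4] and by A. Dembo and Y. Peres [5]; see also [6, 7]. The nonexistence theorems for confidence sets in [8, 9] concern coverage that is uniform over the class. In [10] it is shown that, without smoothness assumptions, $\int f^2$ cannot be estimated at any power rate.

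Here we determine the analytic classes of densities on which a theorem like that of [3] is true.

- For any Borel parameter with values in a separable metric space, three properties are equivalent: every closed hypothesis has a consistent test; there are shrinking confidence balls with pointwise asymptotic coverage; the parameter is piecewise continuous (Theorem 2).
- On a class of locally Sobolev densities, all limits of smooth functionals are estimable exactly when the density itself is such a parameter. Random truncation of the plug-in estimator then suffices. If the derivatives are bounded, one quadratic functional decides the question (Theorem 3).
- If the derivatives are bounded, nonrandom truncation suffices for all these functionals exactly when the class lies in a σ-compact set (Theorem 4).

The class used in [3] fails the criterion (Section 7), so Theorem 2 of [3] needs a further hypothesis, whatever estimator is used. The gap is after formula (6) of [3]: pointwise convergence of $\mathfrak M_k$ does not imply $\mathfrak M_nf-\mathfrak M_nE\widehat f_n\to0$.

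The lower bound, Theorem 1, is a form of the Jayne–Rogers theorem [11] (see also [12]) for the topology of [4], which in general is not metrizable. From the proof in [13] we borrow the removal of balls from the range, with at most one exceptional ball for each requirement. Convergent sequences are replaced by finite mixtures, as in the Kraft–Le Cam testing criterion [14]. For bounded densities, the equivalence of testability and piecewise continuity can also be obtained by combining [5] and [11]. The category arguments and the selection among closed sets follow [4, 5], and our confidence balls are a statistical analogue of the equal convergence of [15]. To our knowledge, the nonmetrizable case and the characterizations of confidence sets and of truncation are new.

Throughout, $X_1,X_2,\dots$ are independent observations with density $f$ on $\mathbb R$, and

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).\tag{1}$$

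An estimator is *consistent* on a class if it converges in probability to the true value for every density of the class.

## 2. Notation and Conditions

Fix an integer $m\ge0$. Let $W$ consist of the functions on $\mathbb R$ whose weak derivatives of orders $0,\dots,m$ are locally square integrable. Put

$$\|g\|_k^2=\sum_{j=0}^m\int_{-k}^k|g^{(j)}|^2\,dx,\qquad \rho(g_1,g_2)=\sum_{k\ge1}2^{-k}\min\{1,\|g_1-g_2\|_k\}.$$

The space $(W,\rho)$ is complete and separable. For a nonempty class $\mathcal P$ of densities we use the following conditions:

**(p1)** $\mathcal P$ is analytic in $L_1(\mathbb R)$, that is, a continuous image of a complete separable metric space (every Borel class is analytic);

**(p2)** $\mathcal P\subset W$;

**(p3)** $\mathcal P\subset W$, and $\max_{j\le m}\|f^{(j)}\|_\infty<\infty$ for each $f\in\mathcal P$.

For the estimator (1) we assume:

**(k)** $K$ is a compactly supported density of class $C^m$;

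**(h)** $h_n\to0$ and $nh_n^{2m+1}/\log n\to\infty$.

Fix positive numbers $d_k\to\infty$, which may grow arbitrarily slowly. The conditions on a functional are:

**($\mathfrak M$1)** $\mathfrak Mf=\lim_k\mathfrak M_kf\in\mathbb R$ for $f\in\mathcal P$, where $\mathfrak M_k:W\to\mathbb R$ is continuous with respect to $\|\cdot\|_k$;

**($\mathfrak M$2)** the limit exists on all of $W$, each $\mathfrak M_k$ is infinitely Fréchet differentiable with respect to $\|\cdot\|_k$, and its first two derivatives at $g$ have norms at most $d_k\min\{1,\|g\|_k^2\}$.

The positive results use only ($\mathfrak M$1), while the lower bounds of Section 5 hold under both conditions. For $d_k=k^\alpha$, $\alpha>0$, condition ($\mathfrak M$2) implies the growth bound ($\mathfrak M$3)(iv) of [3] with $\beta=0$, read as a bound on the derivatives at $g$. Nothing is lost by using the intervals $[-k,k]$, since terms of the sequence $\mathfrak M_k$ may be repeated.

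**Parameters.** A *parameter* is a map $\theta$ from $\mathcal P$ to a separable metric space $(Y,\rho)$ that is Borel for the $L_1$ topology. Under (p2) the inclusion $\mathcal P\to W$ is a parameter, because the functions $f\mapsto\|f-g\|_k$ are lower semicontinuous in $L_1$.

A Borel map from a Polish space to a separable metric space becomes continuous in some finer Polish topology [16, Theorem 13.11]. Hence, under (p1), there are a complete separable metric space $N$ and a map $\gamma$ such that

$$\gamma:N\to\mathcal P\ \text{ is onto and $L_1$-continuous},\qquad \theta\circ\gamma\ \text{ is continuous}.\tag{2}$$

Let $\mathcal T$ be the coarsest topology on $\mathcal P$ in which all maps $f\mapsto P_f^n(B)$ are continuous, where $n\ge1$ and $B\subset\mathbb R^n$ is Borel. Its *basic* open sets are the finite intersections of sets $\{f:a<P_f^n(B)<b\}$. The expectation of every bounded statistic is $\mathcal T$-continuous. Since

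$$\|f^{\otimes n}-g^{\otimes n}\|_{L_1}\le n\|f-g\|_{L_1},\tag{3}$$

$\mathcal T$ is coarser than the $L_1$ topology. Therefore every family of $\mathcal T$-open sets has a countable subfamily with the same union.

We call $\theta$ *piecewise continuous* if $\mathcal P$ is a countable union of $\mathcal T$-closed sets such that the restriction of $\theta$ to each is $\mathcal T$-continuous.

**Bounded derivatives.** Let $\mathcal B_R$ consist of the nonnegative $g\in W$ with

$$\max_{j\le m}\|g^{(j)}\|_\infty\le R,\qquad \int_{-R}^Rg\ge\frac12,\qquad\int_{\mathbb R} g\le1.$$

Regard $g$ as a law on the compact space $\mathbb R\cup\{\infty\}$, with the missing mass at $\infty$, and give $\mathcal B_R$ the topology of weak convergence of these laws. Every sequence in $\mathcal B_R$ has a subsequence whose derivatives of order $m$ converge weakly-$*$ in $L_\infty$ and whose lower derivatives converge locally uniformly. Thus $\mathcal B_R$ is compact and metrizable, and $\mathcal P\cap\mathcal B_R$ is $\mathcal T$-closed in $\mathcal P$. Put

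$$Q(g)=\int e^{-|x|}\big(g^{(m)}(x)\big)^2\,dx.$$

We need two facts.

**(b1)** On the densities in $\mathcal B_R$, the topology $\mathcal T$ is the weak topology. Indeed, if these densities converge weakly to a density, their $n$-fold products converge weakly, are tight and are bounded by $R^n$. So the probability of every Borel set converges.

**(b2)** $Q$ is lower semicontinuous on $\mathcal B_R$, and a sequence $g_i\in\mathcal B_R$ converges to $g$ in $W$ if and only if $g_i\to g$ weakly and $Q(g_i)\to Q(g)$. This is the criterion for strong convergence in the Hilbert space $L_2(e^{-|x|}dx)$, applied to the uniformly bounded functions $g_i^{(m)}$.

Under (p3), the sets $\mathcal B_R$, $R=1,2,\dots$, cover $\mathcal P$. Intersecting the closed pieces with these sets, we obtain

$$\text{the inclusion }\mathcal P\to W\text{ is piecewise continuous}\iff Q\text{ is piecewise continuous}.\tag{4}$$

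**The kernel estimator.** Let the observations have law $g\in W$, where $g\ge0$ and $\int g\le1$. An observation at $\infty$ contributes zero to (1). We argue as in [2, 3].

For large $n$, each summand of (1), including the factor $1/n$, has Sobolev norm over $\mathbb R$ at most $A_n=c_K/(nh_n^{m+1/2})$. So the norm of $\widehat f_n-K_{h_n}*g$ has mean at most $\sqrt nA_n$, and it changes by at most $2A_n$ when one observation is changed. By McDiarmid's inequality it exceeds $\sqrt nA_n(1+2\sqrt{\log n})$ with probability at most $n^{-2}$. Hence, almost surely, for all large $n$,

$$\rho(\widehat f_n,K_{h_n}*g)\le\varepsilon_n:=3c_K\sqrt{\frac{\log n}{nh_n^{2m+1}}}.\tag{5}$$

Also $K_h*g\to g$ in $W$ as $h\to0$. This convergence is uniform on compact subsets of $W$, since $\|K_h*g\|_k\le\|g\|_{k+1}$ for small $h$. In particular, $\widehat f_n\to g$ in $W$ almost surely.

## 3. Lower Bound

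We show that a failure of piecewise continuity is always detected by a single closed subset of the range.

Let $\mathcal X$ be a topological space, $(Y,\rho)$ a metric space and $N$ a nonempty complete separable metric space. Let $\theta:\mathcal X\to Y$ and $\gamma:N\to\mathcal X$ be such that $\vartheta=\theta\circ\gamma$ is continuous. We need two cases:

**(A)** $\mathcal X$ is metrizable and $\gamma$ is continuous;

**(B)** $\mathcal X$ is a class of densities with the topology $\mathcal T$, and $\gamma$ is $L_1$-continuous.

For $A\subset N$, let $[A]$ be the closure of $\gamma(A)$ in $\mathcal X$. Call $A$ *small* if $\gamma(A)$ is covered by countably many closed sets such that the restriction of $\theta$ to each is continuous. Suppose that $N$ is not small. We shall construct a closed set $C\subset Y$ and a nonempty closed set $Z\subset N$ such that

$$\vartheta(Z)\subset C,\qquad [O\cap Z]\not\subset\theta^{-1}(C)\ \text{ for every open $O$ that meets }Z.\tag{6}$$

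**Reduction.** The union of all small open sets is small, because $N$ is separable. Replace $N$ by the complement of this union, which is closed and nonempty. No nonempty open subset $O$ of the new $N$ is small. In particular, the restriction of $\theta$ to $[O]$ is discontinuous.

Call $x\in\mathcal X$ a *jump point* of $O$ if, for some $\varepsilon>0$,

$$x\in\big[\{z\in O:\rho(\vartheta z,\theta x)>\varepsilon\}\big].\tag{7}$$

Every nonempty open $O$ has a jump point. Otherwise, given $\varepsilon>0$, each $x\in[O]$ would have an open neighbourhood $G_x$ with $\rho(\theta u,\theta x)\le\varepsilon$ for $u\in G_x\cap\gamma(O)$. For $x'\in G_x\cap[O]$, the set $G_x\cap G_{x'}$ meets $\gamma(O)$, so $\rho(\theta x,\theta x')\le2\varepsilon$. This would make $\theta$ continuous on $[O]$.

Let $J(O)\ne\emptyset$ be the set of values of $\theta$ at the jump points of $O$. If $O'\subset O$, then $J(O')\subset J(O)$.

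**Finite families.** To each open $O$, each $x\in[O]$ and each $n\ge1$ we assign a finite nonempty family $\mathcal G(x,O,n)$ of nonempty open subsets of $O$, with the following property.

**(t)** Let $A\subset N$. If for infinitely many $n$ there is an open $O_n$, with $x\in[O_n]$, such that $A$ meets every member of $\mathcal G(x,O_n,n)$, then $x\in[A]$.

In case (A), take the single set $\{z\in O:\operatorname{dist}(\gamma z,x)<1/n\}$.

In case (B), write $x=f$. Since $f\in[O]$, every bounded Borel function $\phi$ on $\mathbb R^n$ satisfies $E_f\phi\le\sup_{z\in O}E_{\gamma z}\phi$. By the Hahn–Banach theorem there are finitely many $z_i\in O$ and convex weights $\lambda_i$ with

$$\Big\|f^{\otimes n}-\sum_i\lambda_i(\gamma z_i)^{\otimes n}\Big\|_{L_1}<\frac1n.$$

Take the sets $\{z\in O:\|\gamma z-\gamma z_i\|_{L_1}<n^{-2}\}$. If $A$ meets all of them, then by (3) the density $f^{\otimes n}$ is within $2/n$ of a mixture of densities $g^{\otimes n}$, $g\in\gamma(A)$.

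Suppose that $f\notin[A]$. Then there are $\eta>0$ and events $B_1,\dots,B_p$, each depending on finitely many observations, such that $\max_j|P_g(B_j)-P_f(B_j)|\ge\eta$ for all $g\in\gamma(A)$. Compute the relative frequency of each $B_j$ over disjoint blocks of the first $n$ observations. Consider the event that every frequency is within $\eta/2$ of $P_f(B_j)$. By Chebyshev's inequality, its probability tends to 1 under $f$, and to 0 uniformly over $\gamma(A)$. This excludes the mixture approximation for all large $n$ and proves (t).

**The case where some $J(O)$ is finite.** Choose a nonempty open $O_0$ for which $J(O_0)$ has the fewest elements, and let $y\in J(O_0)$. By (7), the open set

$$O_1=\{z\in O_0:\rho(\vartheta z,y)>\varepsilon\}$$

is nonempty for some $\varepsilon>0$. Put $Z=\overline{O_1}$ and $C=\{y':\rho(y',y)\ge\varepsilon\}$.

If an open $O$ meets $Z$, it meets $O_1$, and $J(O\cap O_1)=J(O_0)$ by minimality. Hence $[O\cap Z]$ contains a point at which $\theta=y\notin C$. This proves (6).

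**The case where every $J(O)$ is infinite.** For closed $D\subset Y$ and open $O\subset N$, put $O^D=O\setminus\vartheta^{-1}(D)$, an open set. Say that the pair $(x,O)$ *survives* $D$ if $x\in[O^D]$. All balls below are closed and have positive radius.

If $U$ and $U'$ are disjoint balls in $Y$, then

$$O^D=O^{D\cup U}\cup O^{D\cup U'}.$$

So a pair that survives $D$ survives at least one of $D\cup U$ and $D\cup U'$. Consequently, for every $y\in Y$ with at most one exception, it survives $D\cup U$ for all sufficiently small balls $U$ centred at $y$. This gives the following extension step.

**(e)** Let finitely many pairs survive $D$, and let $G$ be open with $G^D\ne\emptyset$. Then there are $x'\in\mathcal X$ and a ball $U$ centred at $\theta x'$ such that all these pairs, and also $(x',G)$, survive $D\cup U$.

Indeed, $J(G^D)$ is infinite, so $G^D$ has a jump point $x'$ whose value is exceptional for none of the pairs. Take the radius of $U$ small enough for all the pairs and smaller than the $\varepsilon$ in (7).

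We now construct increasing closed sets $D_n$ and increasing finite lists $L_n$ of pairs. Every $(x,O)\in L_n$ will survive $D_n$ and satisfy $\theta x\in\operatorname{int}D_n$. To obtain $D_1$ and $L_1$, apply (e) with no pairs, $D=\emptyset$ and $G=N$.

At stage $n$, consider each $(x,O)\in L_n$. For every member of $\mathcal G(x,O^{D_n},n)$, choose a nonempty open set $G$ of diameter less than $1/n$ whose closure lies in that member. Call these sets the *successors* of $(x,O)$ at stage $n$. For each successor $G$ choose $z\in G$. The auxiliary pair $(\gamma z,G)$ survives $D_n$.

Apply (e) to these finitely many successors in turn, enlarging $D$ each time. In each application keep the pairs of $L_n$, all auxiliary pairs and all pairs already created. The auxiliary pair of $G$ guarantees that $G^D\neq\emptyset$ when its turn comes. Let $D_{n+1}$ be the final closed set. Form $L_{n+1}$ by adding to $L_n$ the pairs created by (e), and discard the auxiliary pairs.

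Put

$$C=Y\setminus\bigcup_n\operatorname{int}D_n.$$

Then $\theta x\notin C$ for every listed pair $(x,O)$.

A *chain* is an infinite sequence of listed pairs $(x_i,O_i)$, each created from a successor of the preceding one. If $O_{i+1}$ is chosen at stage $n_i$, then the $n_i$ increase strictly, and

$$\overline{O_{i+1}}\subset O_i^{D_{n_i}},\qquad\operatorname{diam}O_{i+1}<1/n_i.$$

By completeness the sets $O_i$ have exactly one common point $z$, and $\vartheta z$ lies in no $D_n$. Let $Z$ be the closure of the set of these points. Since $\vartheta$ is continuous, $\vartheta(Z)\subset C$.

Every listed pair begins a chain. Hence $Z\ne\emptyset$, and for a listed pair $(x,O)$ the set $O\cap Z$ meets all its successors at all later stages. By (t), $x\in[O\cap Z]$. Finally, an open set that meets $Z$ contains the point of some chain, and hence contains the set $O$ of some listed pair. This proves (6).

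**Conclusion.** Let closed sets $F_i\subset\mathcal X$ cover $\gamma(N)\cap\theta^{-1}(C)$. The closed sets $\gamma^{-1}(F_i)$ cover $Z$. By Baire's theorem one of them contains a nonempty set $O\cap Z$ with $O$ open. Then $[O\cap Z]\subset F_i$, and (6) gives $F_i\not\subset\theta^{-1}(C)$. We have proved the following.

**Theorem 1.** *In each of the cases* (A) *and* (B), *with $\theta\circ\gamma$ continuous, at least one of the following holds:*

1. *$\gamma(N)$ is covered by countably many closed subsets of $\mathcal X$ such that the restriction of $\theta$ to each is continuous;*
2. *there is a closed $C\subset Y$ such that every $F_\sigma$ subset of $\mathcal X$ containing $\gamma(N)\cap\theta^{-1}(C)$ also contains a point outside $\theta^{-1}(C)$.*

## 4. Confidence Sets

Let $\mathcal P$ satisfy (p1), and let $\theta$ be a parameter.

Suppose first that $\theta$ is not piecewise continuous. Apply Theorem 1, case (B), with $\mathcal X=\mathcal P$ and the map (2), and let $C$ be the resulting closed set. For statistics $\phi_n$ with values in $[0,1]$ and a number $a\ge0$, the set

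$$\Big\{f:\liminf_nE_f\phi_n>a\Big\}=\bigcup_{l\ge1}\bigcap_{n\ge l}\Big\{f:E_f\phi_n\ge a+\frac1l\Big\}$$

is of type $F_\sigma$. Therefore

$$\begin{gathered}\text{if }\liminf_nE_f\phi_n>a\text{ for all }f\text{ with }\theta f\in C,\\ \text{then the same holds for some }f\text{ with }\theta f\notin C.\end{gathered}\tag{8}$$

In particular, the indicator $1_C(\theta f)$ has no consistent estimator, since such an estimator could be clipped to $[0,1]$.

Confidence balls are excluded as well. Suppose that $\widehat\theta_n\to\theta f$ and $\widehat r_n\to0$ in probability for every $f\in\mathcal P$, and put

$$\phi_n=1\{\rho(\widehat\theta_n,C)\le\widehat r_n\}.\tag{9}$$

Then $E_f\phi_n\to0$ whenever $\theta f\notin C$. By (8) with $a=0$, some $f$ with $\theta f\in C$ has $\liminf E_f\phi_n=0$. For this $f$,

$$\liminf_nP_f\{\rho(\widehat\theta_n,\theta f)\le\widehat r_n\}=0.$$

Suppose now that $\theta$ is piecewise continuous, with closed pieces $F_1,F_2,\dots$. Write each $\mathcal P\setminus F_i$ as a countable union of basic open sets. For each $i$ and $l$, cover $F_i$ by countably many basic open sets $G$ with $\operatorname{diam}\theta(G\cap F_i)\le1/l$. Call all these basic sets *selected*.

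The selected sets are defined by countably many events. After adding dummy coordinates and dummy events, we can list these as $B_j\subset\mathbb R^j$, $j\ge1$. Let $\widehat p_{nj}$ be the relative frequency of $B_j$ over $\lfloor n/j\rfloor$ disjoint blocks of the sample, and put

$$\mathcal C_n=\big\{g\in\mathcal P:|\widehat p_{nj}-P^j_g(B_j)|\le n^{-1/4}\text{ for all }j\le n^{1/4}\big\}.$$

Each of these frequencies uses at least $n^{3/4}/2$ blocks. Hoeffding's inequality gives

$$P_f\{f\notin\mathcal C_n\}\le2n^{1/4}\exp(-n^{1/4}).$$

So, almost surely, $f\in\mathcal C_n$ for all large $n$. For such $n$, every $g\in\mathcal C_n$ satisfies $|P_g^j(B_j)-P_f^j(B_j)|\le2n^{-1/4}$ for $j\le n^{1/4}$. Hence each selected set that contains $f$ eventually contains $\mathcal C_n$.

Let $i_n$ be the least $i$ with $F_i\cap\mathcal C_n\ne\emptyset$, and put $S_n=\theta(F_{i_n}\cap\mathcal C_n)$. Choose $\widehat\theta_n\in S_n$ and $\widehat r_n=\min\{1,\operatorname{diam}S_n\}$. If $\mathcal C_n$ is empty, give these statistics fixed values. They depend only on a vector of frequencies that takes finitely many values, so they are measurable.

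Let $i_0$ be the least index with $f\in F_{i_0}$. The selected sets of the first kind show that $i_n=i_0$ eventually, and then $\theta f\in S_n$. Those of the second kind show that $\operatorname{diam}S_n\to0$. With these statistics, (9) converges almost surely to $1_C(\theta f)$ for every closed $C$. This completes the proof of the next result.

**Theorem 2.** *Let $\mathcal P$ satisfy* (p1), *and let $\theta$ be a Borel map from $\mathcal P$ to a separable metric space $Y$. The following are equivalent:*

**(a)** *$\theta$ is piecewise continuous;*

**(b)** *there are statistics $\widehat\theta_n,\widehat r_n$ such that, for every $f\in\mathcal P$, almost surely $\widehat r_n\to0$ and $\rho(\widehat\theta_n,\theta f)\le\widehat r_n$ for all large $n$;*

**(c)** *there are statistics $\widehat\theta_n,\widehat r_n$ such that, for every $f\in\mathcal P$, we have $\widehat\theta_n\to\theta f$ and $\widehat r_n\to0$ in probability, and $\liminf_nP_f\{\rho(\widehat\theta_n,\theta f)\le\widehat r_n\}>0$;*

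**(d)** *for every closed $C\subset Y$, the indicator $1_C(\theta f)$ has a consistent estimator on $\mathcal P$.*

*If these statements fail, some closed set $C$ satisfies* (8) *for all $a\ge0$ and all $[0,1]$-valued statistics $\phi_n$.*

## 5. Consistency

We apply Theorem 2 to the inclusion $\mathcal P\to W$. The first step is to show that indicators of closed sets satisfy ($\mathfrak M$1) and ($\mathfrak M$2).

Let $C\subset W$ be closed. Adding the zero function to $C$ does not change its indicator on $\mathcal P$ or on $\mathcal B_R$, so assume $0\in C$. The case $C=W$ is trivial. Otherwise, by separability,

$$W\setminus C=\bigcup_{j\ge1}\{g:\|g-g_j\|_{b_j}<r_j\},\qquad 0<r_j<\|g_j\|_{b_j},$$

for some $g_j\in W$ and integers $b_j$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $\Pi_0=1$ and

$$\Pi_l(g)=\prod_{j=1}^l\chi\Big(l\big(r_j^2-\|g-g_j\|_{b_j}^2\big)\Big).$$

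Let $k\ge\max_{j\le l}b_j$. Then $\Pi_l$ is infinitely differentiable with respect to $\|\cdot\|_k$. Its first two derivatives are bounded, because the $j$-th factor is constant where $\|g-g_j\|_{b_j}\ge r_j$. They vanish when $\|g\|_k<\min_{j\le l}(\|g_j\|_{b_j}-r_j)$. Hence their norms are at most $c_l\min\{1,\|g\|_k^2\}$, where $c_l$ does not depend on $k$ and $c_0=0$.

Let $l(k)$ be the largest $l\le k$ with $b_1,\dots,b_l\le k$ and $c_l\le d_k$. Then $l(k)\to\infty$. The functionals $\mathfrak M_k=\Pi_{l(k)}$ take values in $[0,1]$ and satisfy

$$\begin{gathered}\mathfrak M_k=1\text{ on }C;\\ \text{each }g\notin C\text{ has a neighbourhood on which }\mathfrak M_k=0\text{ for all large }k.\end{gathered}\tag{10}$$

Thus $1_C$ satisfies ($\mathfrak M$1) and ($\mathfrak M$2). If all such functionals are estimable, statement (d) of Theorem 2 holds.

Conversely, let the inclusion be piecewise continuous, and let $\mathfrak M$ satisfy ($\mathfrak M$1). Take $\widehat\theta_n$ and $\widehat r_n$ from Section 4. Let $U_n$ be the closed ball in $W$ with centre $\widehat\theta_n$ and radius $\max\{\widehat r_n,\rho(\widehat\theta_n,\widehat f_n)\}$. It contains $\widehat f_n$. Almost surely it eventually contains $f$, and its radius tends to zero.

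Let $\widehat k_n$ be the largest $k\le n$ for which the oscillation of $\mathfrak M_k$ on $U_n$ is at most $1/k$, and put $\widehat k_n=1$ if there is none. This is a statistic, because the centre takes finitely many values and the oscillation is monotone in the radius. Each $\mathfrak M_k$ is continuous at $f$, so $\widehat k_n\to\infty$ almost surely. For large $n$,

$$|\mathfrak M_{\widehat k_n}\widehat f_n-\mathfrak Mf|\le\frac1{\widehat k_n}+|\mathfrak M_{\widehat k_n}f-\mathfrak Mf|\longrightarrow0.$$

Together with Theorem 2 and (4), this gives the main criterion.

**Theorem 3.** *Let* (p1), (p2), (k) *and* (h) *hold, and let $d_k\to\infty$ be any positive sequence. The following are equivalent:*

1. *the inclusion $\mathcal P\to W$ has the properties* (a)–(d) *of Theorem 2;*
2. *for every functional satisfying* ($\mathfrak M$1) *there are statistics $\widehat k_n$ such that $\mathfrak M_{\widehat k_n}\widehat f_n\to\mathfrak Mf$ almost surely for all $f\in\mathcal P$;*
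3. *every $\{0,1\}$-valued functional satisfying* ($\mathfrak M$1) *and* ($\mathfrak M$2) *has some consistent estimator on $\mathcal P$.*

*Under* (p3), *these statements hold if and only if the quadratic functional $Q$ has the properties* (a)–(d).

The truncation in [3] is nonrandom, and we now determine when that is enough. Let $\mathcal P\subset\bigcup_k\mathcal K_k$, where the $\mathcal K_k$ are increasing compact subsets of $W$. Choose $\eta_k>0$ such that

$$|\mathfrak M_kg-\mathfrak M_k\widetilde g|\le1/k\quad\text{whenever }g\in\mathcal K_k,\ \widetilde g\in W,\ \rho(g,\widetilde g)\le\eta_k.$$

Let $k_n$ be the largest $k\le n$ with

$$\varepsilon_n+\sup_{g\in\mathcal K_k}\rho(K_{h_n}*g,g)\le\eta_k,$$

and put $k_n=1$ if there is none. For fixed $k$ the left side tends to zero, so $k_n\to\infty$. By (5), almost surely $|\mathfrak M_{k_n}\widehat f_n-\mathfrak M_{k_n}f|\le1/k_n$ for all large $n$. This proves strong consistency.

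Now let $\mathcal P$ satisfy (p1) and (p3) and lie in no σ-compact subset of $W$. The same is true of $\mathcal P\cap\mathcal B_R$ for some $R$. Apply Theorem 1, case (A), with $\mathcal X=\mathcal B_R$, with $\theta$ the inclusion into $W$, and with the map (2) for $\mathcal P\cap\mathcal B_R$. A closed subset of $\mathcal B_R$ on which the inclusion is continuous is compact in $W$. So the second alternative of Theorem 1 holds for some closed set $C$. Take the functionals (10) for this set.

Let $k_n\to\infty$ be nonrandom, and put $u_n(g)=E_g\mathfrak M_{k_n}\widehat f_n$ for $g\in\mathcal B_R$. The estimator (1) is a continuous map from $(\mathbb R\cup\{\infty\})^n$ to $W$. Hence $u_n$ is continuous on $\mathcal B_R$.

If $g\notin C$, then $u_n(g)\to0$, by (10) and the convergence $\widehat f_n\to g$. The $F_\sigma$ set $\{g:\liminf u_n(g)>0\}$ is therefore contained in $C$. By Theorem 1 it omits some $f\in\mathcal P\cap\mathcal B_R\cap C$. We obtain the following.

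**Theorem 4.** *Let* (k) *and* (h) *hold.*

*If $\mathcal P$ lies in a σ-compact subset of $W$, then for every functional satisfying* ($\mathfrak M$1) *there are nonrandom $k_n\to\infty$ such that $\mathfrak M_{k_n}\widehat f_n\to\mathfrak Mf$ almost surely for all $f\in\mathcal P$.*

*If $\mathcal P$ satisfies* (p1) *and* (p3) *and lies in no such set, then there are $\mathfrak M$ and $\mathfrak M_k$ satisfying* ($\mathfrak M$1) *and* ($\mathfrak M$2) *with the following property. For every nonrandom $k_n\to\infty$, some $f\in\mathcal P$ has*

$$\mathfrak Mf=1,\qquad\liminf_nE_f|\mathfrak M_{k_n}\widehat f_n|=0.$$

## 6. Central Limit Theorem

The limit theorem of [3] is centred at $\mathfrak M_nE\widehat f_n$. Theorem 2 tells us when any limit theorem centred at the true value is possible, even with a random norming.

Let $\theta$ be real. Suppose that statistics $T_n$ and $\widehat\sigma_n>0$ satisfy, for every $f\in\mathcal P$,

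$$\widehat\sigma_n\to0\ \text{ in probability},\qquad (T_n-\theta f)/\widehat\sigma_n=O_P(1).\tag{11}$$

Then statement (c) of Theorem 2 holds with $\widehat\theta_n=T_n$ and $\widehat r_n=\widehat\sigma_n^{1/2}$.

An artificial construction shows that there is no other obstruction. If (b) holds, put

$$\widehat\sigma_n=\Big(\widehat r_n+\frac1n\Big)^{1/2},\qquad T_n=\widehat\theta_n+\frac{\widehat\sigma_n}{\sqrt{\lfloor n/2\rfloor}}\sum_{i\le n/2}\operatorname{sign}(X_{2i}-X_{2i-1}).$$

The signs are independent and symmetric, and $(\widehat\theta_n-\theta f)/\widehat\sigma_n\to0$ almost surely. Hence the ratio in (11) is asymptotically standard normal.

**Theorem 5.** *Let $\mathcal P$ satisfy* (p1), *and let $\theta$ be a real Borel parameter. If $\theta$ is not piecewise continuous, no statistics satisfy* (11) *for all $f\in\mathcal P$. If it is, there are statistics satisfying* (11) *with $(T_n-\theta f)/\widehat\sigma_n\stackrel d\longrightarrow N(0,1)$ for all $f\in\mathcal P$.*

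## 7. Examples

**Example 1.** Consider the principal value integral

$$\mathfrak Mf=\lim_{k\to\infty}\int_{-k}^kx\,\big(f^{(m)}(x)\big)^2\,dx.\tag{12}$$

Its truncations are quadratic forms with $|\mathfrak M_kg|\le k\|g\|_k^2$. We construct a class of infinitely differentiable densities on which (12) exists but has no consistent estimator. These densities have a common positive minorant and uniformly bounded derivatives up to order $m$.

Let $f_0$ be the standard Cauchy density and $I_j=[2^j,2^{j+1}]$, $j\ge1$. With $\eta_j=4^{-j}/32$ we have $f_0\ge2\eta_j$ on $I_j$. Choose $q_j\in C_c^\infty(0,1)$ and $c>0$ such that

$$\int q_j=0,\qquad\max_{i\le m}\|q_j^{(i)}\|_\infty\le1,\qquad\int\big(q_j^{(m)}\big)^2=c\,4^{-j},$$

and, if $m=0$, also $q_j\ge-\eta_j$. For $m\ge1$ take $q_j=2^{-j}q$ with a suitable fixed $q$. For $m=0$ take

$$q_j(x)=(1+\eta_j)^{-1/2}\big\{u(x/\eta_j)-\eta_ju(x-1/2)\big\},$$

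where $u\in C_c^\infty(0,1/2)$ is nonzero and $0\le u\le1$. Extend $q_j$ with period 1, and for positive integers $l$ put

$$v_{j,l}(x)=l^{-m}q_j(lx)1_{I_j}(x),\qquad v_{j,\infty}=0.$$

As $l\to\infty$, periodic averaging shows that $v_{j,l}\to0$ weakly and that, uniformly in $s\in I_j$,

$$\int_{2^j}^sx\Big\{\big(f_0^{(m)}+v_{j,l}^{(m)}\big)^2-\big(f_0^{(m)}\big)^2\Big\}\,dx\longrightarrow\frac c2\big(4^{-j}s^2-1\big).\tag{13}$$

Choose $M_j$ such that, for all finite $l\ge M_j$, the error in (13) is at most $2^{-j}$ and $v_{j,l}\ge-\eta_j$.

Let $\Lambda$ be the compact product space of sequences $\lambda=(l_j,l_j')_{j\ge1}$ with $l_j,l_j'\in\{M_j,M_j+1,\dots,\infty\}$. Put

$$f_\lambda(x)=f_0(x)+\sum_j\big\{v_{j,l_j}(x)+v_{j,l_j'}(-x)\big\}.$$

These are $C^\infty$ densities with $f_\lambda\ge f_0/2$. They lie in one set $\mathcal B_R$, and their derivatives of orders $0,\dots,m$ belong to $L_2(\mathbb R)$. So they satisfy the conditions (f1) and (f2) of [3], with common bounds. By (b1), the map $\lambda\mapsto f_\lambda$ is $\mathcal T$-continuous.

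Let $\mathcal P_1$ consist of the $f_\lambda$ for which $\lambda$ has only finitely many infinite coordinates. This class is analytic: if the factors of $\Lambda$ are given the discrete topology, it is an $L_1$-continuous image of a Borel set.

Let $\nu(\lambda)$ be the number of infinite $l_j'$ minus the number of infinite $l_j$. Since $f_0$ is even, (13) shows that the limit (12) exists on $\mathcal P_1$ and that

$$\Big|\mathfrak Mf_\lambda-\frac{3c}2\,\nu(\lambda)\Big|\le2.\tag{14}$$

Suppose that $T_n$ is consistent on $\mathcal P_1$. For $a=1,2,\dots$ the set

$$G_a=\big\{\lambda\in\Lambda:P_{f_\lambda}\{T_n>a\}>1-1/a\ \text{ for some }n\ge a\big\}$$

is open. It is dense by consistency and (14), because every nonempty open subset of $\Lambda$ contains sequences with finitely many infinite coordinates and arbitrarily large $\nu$. The sequences with no infinite coordinate form a dense $G_\delta$ set, so one of them belongs to every $G_a$. For this sequence $|\mathfrak Mf_\lambda|\le2$, whereas $T_n\to\infty$ in probability along a subsequence. This is a contradiction.

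Thus (12) has no consistent estimator on $\mathcal P_1$. By Theorem 3, the same is true of some functional that is defined on all of $W$ and satisfies ($\mathfrak M$2), however slowly $d_k$ grows. By Theorems 3 and 5, even the bounded quadratic form $Q$ admits no relation (11) on $\mathcal P_1$.

**Example 2.** Let $\mathcal P$ satisfy (p3), and let each $f^{(m)}$ be Hölder continuous, with an unknown exponent and constant. By the Arzelà–Ascoli theorem, $\mathcal P$ lies in a σ-compact subset of $W$. Theorem 4 then gives the conclusion of Theorem 2 of [3], for a sufficiently slow nonrandom truncation and under ($\mathfrak M$1) alone.

**Example 3.** The criteria of Theorems 3 and 4 are different. For a nonempty Borel set $S\subset(0,\infty)$, let $\mathcal P_S$ consist of the positive densities with bounded continuous derivatives up to order $m$ and with $Q(f)\in S$. This class is Borel in $C^m(\mathbb R)$, and hence analytic in $L_1$ by Scheffé's theorem. We prove two statements:

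- all functionals satisfying ($\mathfrak M$1) are estimable on $\mathcal P_S$ if and only if no point of $S$ is the limit of a strictly increasing sequence in $S$;
- $\mathcal P_S$ never lies in a σ-compact subset of $W$.

Suppose that every $s\in S$ has an interval $(s-\delta_s,s)$ disjoint from $S$. These intervals are pairwise disjoint, so $S$ is countable. In the metrizable space $\mathcal P_S\cap\mathcal B_R$, the set

$$\{Q=s\}=\{Q\le s\}\cap\{Q>s-\delta_s\}$$

is of type $F_\sigma$ by (b2). Hence $Q$ is piecewise continuous, and Theorem 3 applies.

Now let $S$ be arbitrary. Fix $s\in S$ and any strictly increasing sequence $s_j\to s$. Let $f_*$ be a normal density with $Q(f_*)<s$. Let $V$ be the Banach space of $C^m$ functions that vanish outside $[0,1]$ and have integral zero. The set

$$Z=\{f\in f_*+V:f>0,\ Q(f)=s\}\subset\mathcal P_S$$

is a Baire space, being closed in an open subset of $f_*+V$. It is nonempty, because $Q$ is continuous and unbounded on the convex set of positive members of $f_*+V$.

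Let $O$ be a neighbourhood of a point $f$ in $Z$. Since $Q$ is convex, for large $j$ the segment from $f$ to $f_*$ contains a density $g_j$ with $Q(g_j)=s_j$, and $g_j\to f$ in $C^m$.

Put $v_l(x)=l^{-m}q(lx)1_{[0,1]}(x)$, where $q$ is the periodic extension of a nonzero function in $C_c^\infty(0,1)$ with integral zero. For some $\kappa>0$, as $l\to\infty$,

$$Q(g_j+bv_l)=s_j+b\cdot o(1)+b^2(\kappa+o(1)).$$

So there are $b_l\to\sqrt{(s-s_j)/\kappa}$ with $Q(g_j+b_lv_l)=s$. For a fixed large $j$ and all large $l$, the densities $g_j+b_lv_l$ belong to $O$. They lie in one set $\mathcal B_R$ and converge weakly to $g_j$, although $Q(g_j)<s$.

By (b2), no compact subset of $W$ contains $O$. Baire's theorem in $Z$ now gives the second statement. If all $s_j$ belong to $S$, then $g_j\in\mathcal P_S$, and $Q$ is discontinuous on every $\mathcal T$-closed subset of $\mathcal P_S$ that contains $O$. By Baire's theorem again, $Q$ is not piecewise continuous. With Theorem 3, this completes the proof of the first statement.

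For instance, if $S=\{1\}\cup\{1+1/j:j\ge2\}$, all limits of smooth functionals are estimable, but nonrandom truncation fails for some of them. If $S=\{1\}\cup\{1-1/j:j\ge2\}$, some of them have no consistent estimator at all.
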